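# Continuous Gradient Projection Method for Nonsmooth and Nonpotential Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous gradient projection method, and its proximal version, with the gradient replaced by $\partial\phi+M$. Here $\phi$ is any continuous convex function on a Hilbert space, and $M$ is a monotone operator with local modulus of continuity $o(r^{1/3})$. The stepsize and the initial point are arbitrary. If the underlying variational inequality is solvable, the time averages of every global trajectory converge weakly to a solution. So does the trajectory itself if, for instance, $M$ is cocoercive or strongly monotone; for $M=0$, the velocity and the error on the values are $o(1/t)$. Global trajectories are shown to exist when the field is locally Lipschitz. They also exist without smoothness for a class of constraints containing the boundedly compact convex sets and the finite intersections of balls and half-spaces. In infinite dimension, the regularity required of $M$ is sharp: a strongly monotone, locally $1/3$-Hölder operator can generate a periodic orbit.

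**Key Words.** Gradient projection methods, monotone operators, differential inclusions, gap functions, weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For a nonempty closed convex set $C$, the symbols $P_C$, $N_C$, $\delta_C$ stand for its projection, normal cone, and indicator function. The continuous gradient projection method for minimizing $\phi$ over $C$ reads

$$\text{(CGP)}\qquad \dot x(t)+x(t)-P_C[x(t)-\mu\nabla\phi(x(t))]=0,\qquad x(0)=x_0 .$$

It was studied in finite dimension by Antipin (Ref. 1). The basic result in Hilbert spaces is due to Bolte (Ref. 2, Theorem 3.1). Let $\phi$ be convex and bounded below on $C$, with a gradient that is Lipschitz on bounded sets, and let $x_0\in C$. Then $\phi(x(t))\to\inf_C\phi$ for every $\mu>0$. If the infimum is attained, the error is $O(1/t)$ and $x(t)$ converges weakly to a minimizer. Ref. 2 also proves weak convergence for infeasible initial points, and it treats nonsmooth $\phi$ when $\dim H<\infty$ and $x_0\in C$.

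Several extensions are known for locally Lipschitz fields. May (Ref. 3) allowed variable stepsizes and obtained $o(1/t)$ for the values when $x_0\in C$. Abbas and Attouch (Ref. 4) replaced $P_C$ by a proximal map and $\nabla\phi$ by a $\beta$-cocoercive operator. They proved weak convergence for $\mu<4\beta$, and for all $\mu$ if the operator is a gradient. Boţ and Csetnek (Ref. 5) treated general resolvents for $\mu<2\beta$, with velocity $o(t^{-1/2})$; see also the survey in Ref. 6. For smooth monotone maps on $\mathbb R^n$, stability and convergence results are given in Refs. 7–9. From this literature we take the idea of using Fukushima's gap function (Ref. 10), added to a squared distance, as a Lyapunov function.

Our aim is to dispense at once with the smoothness of $\phi$ and with the existence of a potential, while leaving $\mu$ and $x_0$ free. We consider

$$(\mathrm{CGP})_M\qquad \dot x(t)+x(t)-P[x(t)-\mu\,\partial\phi(x(t))-\mu Mx(t)]\ni0,\qquad x(0)=x_0\in H,$$

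where $M$ is monotone and $P=(I+\mu\partial\psi)^{-1}$ is the proximal map of a convex function $\psi$. The choice $\psi=\delta_C$ gives $P=P_C$. The set of equilibria is

$$S=\{z\in H:\ 0\in\partial\phi(z)+Mz+\partial\psi(z)\}.$$

The Lyapunov function of Ref. 2 requires a potential. The gap function argument requires differentiating the field along the orbit, whereas a selection of $\partial\phi(x(t))$ is a priori only measurable. In Section 2, we use finite differences to show that the gap function still obeys a dissipation inequality along every solution, provided that $M$ has local modulus $o(r^{1/3})$.

Section 3 gives global existence, either for locally Lipschitz fields or for nonsmooth fields under a condition on $P$. The second case takes the existence theorem of Ref. 2, Section 6, beyond finite dimension.

Section 4 contains the main result, Theorem 4.1. Under the same regularity of $M$ and if $S\neq\emptyset$, the averages of every global solution converge weakly to a point of $S$. The solution itself does so under a condition that covers $M=0$ and all cocoercive $M$. In particular, the bound $\mu<4\beta$ of Ref. 4 is unnecessary, even after an arbitrary continuous convex term has been added to the explicit part. Theorem 4.2 gives rates. Together, these results contain Theorem 3.1 of Ref. 2.

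Section 5 shows that Theorem 4.1 becomes false if $o(r^{1/3})$ is replaced by $O(r^{1/3})$.

We do not prove uniqueness for nonsmooth fields, nor existence for such fields and arbitrary $C$ in infinite dimension. The asymptotic results hold for arbitrary $C$ or $\psi$, and apply to every global solution.

## 2. Dissipation along the Trajectories

We use the following hypotheses.

$(\mathscr H)$ $\phi:H\to\mathbb R$ is convex and continuous; $\psi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous; $M:H\to H$ is monotone and continuous.

$(\mathscr R)$ For each $u_0\in H$, we have $|Mu-Mu'|/|u-u'|^{1/3}\to0$ as $u,u'\to u_0$, $u\ne u'$.

Condition $(\mathscr R)$ holds if $M$ is locally Hölder with exponent larger than $1/3$.

Under $(\mathscr H)$, the following facts are classical (Brézis, Ref. 11, Chapter 2 and Lemma 3.3). The operator $\partial\phi$ is locally bounded. The operators $\partial\phi$, $\partial\psi$, $M$ and their sums are maximal monotone. If $x$ is a locally Lipschitz curve, so is $\phi\circ x$, and for a.e. $t$,

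$$(d/dt)\phi(x(t))=\langle\xi,\dot x(t)\rangle,\qquad\forall\xi\in\partial\phi(x(t)).\tag{1}$$

A *solution* on $[0,T^*)$ is a locally absolutely continuous curve $x$ with $x(0)=x_0$, for which there is a strongly measurable $\xi$ such that

$$\xi\in\partial\phi(x),\qquad \dot x+x=P(x-\mu\xi-\mu Mx)\qquad\text{a.e.}$$

It is *global* if $T^*=+\infty$.

Multiplying $\phi,\psi,M$ by $\mu$ affects neither our hypotheses nor $S$. **We therefore normalize $\mu=1$ in all formulas and proofs.** Along a solution, we write

$$a=Mx,\qquad b=\xi+a,\qquad v=\dot x,\qquad y=x+v,\qquad n=-b-v .$$

These functions are essentially bounded on compact intervals. The equation $y=P(x-b)$ means that $n\in\partial\psi(y)$, and we have

$$x(t)=e^{-t}x_0+\int_0^te^{s-t}y(s)\,ds.\tag{2}$$

The gap function is defined on $H\times H$ by

$$g(u,b)=\max_{w\in H}\big\{\langle b,u-w\rangle-\tfrac12|u-w|^2-\psi(w)\big\}.$$

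It equals $|b|^2/2$ minus the Moreau envelope of $\psi$ at $u-b$. Hence it is continuous and bounded on bounded sets. Being a supremum, it is also sequentially lower semicontinuous when $u$ converges strongly and $b$ weakly. The maximum is reached at $P(u-b)$, and strong concavity gives

$$g(u,b)\ge\langle b,u-w\rangle-\tfrac12|u-w|^2-\psi(w)+\tfrac12|w-P(u-b)|^2,\qquad\forall w\in H.\tag{3}$$

**Theorem 2.1.** Assume $(\mathscr H)$ and $(\mathscr R)$, and let $x$ be a solution on $[0,T^*)$. After a modification of $\xi$ on a null set, the following statements hold.

(i) At every $t\in[0,T^*)$, the curve $x$ has a right derivative, still denoted by $\dot x(t)$ or $v(t)$, and $y(t)=P(x(t)-b(t))$. Moreover, $b(t)$ minimizes $g(x(t),\cdot)$ over $\partial\phi(x(t))+Mx(t)$.

(ii) With $\gamma(t)=g(x(t),b(t))$, the function $t\mapsto\gamma(t)+\int_0^t\langle n,v\rangle$ is nonincreasing on $[0,T^*)$.

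Part (i) is the counterpart of the minimal section property of contraction semigroups (Ref. 11, Theorem 3.1). The proof uses two lemmas.

**Lemma 2.1.** Let $u,u',b,b'\in H$, and set $v=P(u-b)-u$, $v'=P(u'-b')-u'$. Then

$$g(u',b')-g(u,b)+\tfrac12|v'-v|^2+\langle b'-b,v'\rangle\le\langle b+v,u'-u\rangle .$$

**Proof.** Put $d=u'-u$. Taking $w=u'+v'$ in (3), we get

$$g(u,b)\ge-\langle b+v,v'+d\rangle+\tfrac12|v|^2-\psi(u'+v').$$

It remains to substitute $-\psi(u'+v')=g(u',b')+\langle b',v'\rangle+\frac12|v'|^2$. $\square$

The second lemma bounds the second differences of $M$. Its starting point is the two-point case of the transportation formula of Ref. 12.

**Lemma 2.2.** Let $M$ be monotone and satisfy $(\mathscr R)$, let $D\subset H$ be compact, and let $\eta>0$. There is $\epsilon>0$ such that, for all $u_-,u,u_+\in D$ at mutual distances at most $\epsilon$,

$$|Mu_+-2Mu+Mu_-|\le\eta\big[\langle Mu_+-Mu_-,u_+-u_-\rangle^{1/4}+|u_+-2u+u_-|^{1/3}\big].$$

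**Proof.** Choose $\kappa\in(0,1]$ with $3\kappa^{3/4}\le\eta$. By $(\mathscr R)$ and compactness, there is $\rho_0>0$ such that

$$|Mw-Mu|\le\kappa|w-u|^{1/3}\qquad\text{whenever }u\in D,\ |w-u|\le\rho_0 .$$

Set $\bar u=(u_++u_-)/2$, $\bar a=(Mu_++Mu_-)/2$, and $m=\langle Mu_+-Mu_-,u_+-u_-\rangle$. Averaging the inequalities $\langle Mu_\pm-Mw,u_\pm-w\rangle\ge0$ gives

$$\langle\bar a-Mw,w-\bar u\rangle\le m/4,\qquad\forall w\in H.$$

Take $w=\bar u+\rho\nu$, where $\rho>0$ and $\nu$ is a unit vector with $\langle\bar a-Mu,\nu\rangle=|\bar a-Mu|$. If $\rho+|\bar u-u|\le\rho_0$, we obtain

$$|\bar a-Mu|\le m/(4\rho)+\kappa\rho^{1/3}+\kappa|\bar u-u|^{1/3}.$$

Since $m\le2\epsilon\max_D|M|$, the choice $\rho=(m/\kappa)^{3/4}$ is admissible for small $\epsilon$; if $m=0$, we let $\rho\to0$ instead. Thus

$$|\bar a-Mu|\le\tfrac54\kappa^{3/4}m^{1/4}+\kappa|\bar u-u|^{1/3},$$

and multiplying by 2 gives the result. $\square$

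**Proof of Theorem 2.1.** Fix $0<T<T'<T^*$, and let $0<2\delta<T'-T$. The letter $K$ denotes constants independent of $\delta$ and $\eta$. For a function $f$ of time, set

$$\Delta f(s,\sigma)=f(s+\sigma)-f(s),\qquad\Delta^2f(s,\sigma)=f(s+2\sigma)-2f(s+\sigma)+f(s).$$

For a function $F$ of $(s,\sigma)$, set

$$\|F\|_\delta^2=\delta^{-2}\int_0^T\!\!\int_0^\delta|F|^2\,d\sigma\,ds .$$

Let $m=\langle\Delta a,\Delta x\rangle\ge0$, and define

$$U(\delta)=\|\Delta v\|_\delta,\qquad Q(\delta)=\|\Delta a\|_\delta,\qquad N(\delta)=\delta^{-3}\int_0^T\!\!\int_0^\delta m\,d\sigma\,ds .$$

(a) *Finite-Difference Inequality.* We have $\langle\Delta a,v(s+\sigma)\rangle=m/\sigma+\langle\Delta a,q\rangle$, where

$$q(s,\sigma)=v(s+\sigma)-\frac{\Delta x(s,\sigma)}\sigma=\Delta v(s,\sigma)-\frac1\sigma\int_0^\sigma\Delta v(s,\tau)\,d\tau .$$

Hardy's inequality in the variable $\sigma$ gives $\|q\|_\delta\le3U(\delta)$. For the nonsmooth term, (1) and convexity give, for a.e. $s$,

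$$\int_0^\delta\langle\Delta\xi,v(s+\sigma)\rangle\,d\sigma=\phi(x(s+\delta))-\phi(x(s))-\langle\xi(s),x(s+\delta)-x(s)\rangle\ge0.\tag{4}$$

Apply Lemma 2.1 at the times $s$ and $s+\sigma$, integrate in $\sigma$, and use (4). For a.e. $s$,

$$\int_0^\delta\Big[\Delta\gamma+\tfrac12|\Delta v|^2+\frac m\sigma+\langle\Delta a,q\rangle+\langle n(s),\Delta x\rangle\Big]d\sigma\le0.\tag{5}$$

Since $\gamma,n,v$ are essentially bounded on $[0,T']$, we have $|\int_0^T\Delta\gamma\,ds|\le K\sigma$ and $|\langle n(s),\Delta x\rangle|\le K\sigma$. Integrating (5) in $s$ and dividing by $\delta^2$ gives $\frac12U^2+N\le K+3UQ$. Therefore

$$U(\delta)^2+N(\delta)\le K\big(1+Q(\delta)^2\big).\tag{6}$$

The same estimate holds with $2\delta$ in place of $\delta$.

(b) *Proof that $Q(\delta)\to0$.* Fix $\eta>0$ and apply Lemma 2.2 with $D=x([0,T'])$. For $r\ge0$, we have $r^{1/2}\le\delta+r/\delta$ and $r^{2/3}\le\delta+r^2/\delta^2$. Hence, for $\delta$ small and $\sigma\le\delta$,

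$$|\Delta^2a(s,\sigma)|^2\le2\eta^2\big[2\delta+m(s,2\sigma)/\delta+|\Delta^2x(s,\sigma)|^2/\delta^2\big].$$

Moreover,

$$|\Delta^2x(s,\sigma)|^2=\Big|\int_\sigma^{2\sigma}\Delta v(s,\tau)\,d\tau-\int_0^\sigma\Delta v(s,\tau)\,d\tau\Big|^2\le2\delta\int_0^{2\delta}|\Delta v(s,\tau)|^2d\tau .$$

Integrating and using (6), we find

$$\|\Delta^2a\|_\delta^2\le2\eta^2\big[2T+4N(2\delta)+8U(2\delta)^2\big]\le K\eta^2\big(1+Q(2\delta)^2\big).$$

As in the proof of Marchaud's inequality (Ref. 13, Chapter 2), we write

$$2\Delta a(s,\sigma)=\Delta a(s,2\sigma)-\Delta^2a(s,\sigma).$$

The first term on the right has norm $\sqrt2\,Q(2\delta)$. So, for all small $\delta$,

$$Q(\delta)\le(2^{-1/2}+K\eta)\,Q(2\delta)+K\eta .$$

Let $\eta$ be so small that $2^{-1/2}+K\eta\le3/4$. Since $Q$ is bounded when $\delta$ stays away from 0, iteration shows that $Q$ is bounded near 0. It follows that $\limsup_{\delta\to0}Q(\delta)\le4K\eta$. As $\eta$ is arbitrary, $Q(\delta)\to0$. By (6), $U$ is bounded, and so $U(\delta)Q(\delta)\to0$.

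(c) *Passing to the Limit.* Let $\chi\ge0$ be smooth with compact support in $(0,T)$. Multiply (5) by $2\chi(s)/\delta^2$, integrate in $s$, and discard the two nonnegative terms. The term containing $q$ is at most $6U(\delta)Q(\delta)\max\chi$ in absolute value. As $\sigma\to0$,

$$\frac1\sigma\int\chi\,\Delta\gamma\,ds\to-\int\dot\chi\,\gamma,\qquad\frac1\sigma\int\chi\langle n,\Delta x\rangle\,ds\to\int\chi\langle n,v\rangle .$$

Letting $\delta\to0$, we obtain

$$\dot\gamma+\langle n,v\rangle\le0\quad\text{in the sense of distributions on }(0,T^*).\tag{7}$$

(d) *Pointwise Statements.* This step uses only $(\mathscr H)$ and (7). By (7) and local boundedness, $\gamma$ agrees a.e. with a right-continuous function $\tilde\gamma:[0,T^*)\to\mathbb R$ such that $\tilde\gamma(t)+\int_0^t\langle n,v\rangle$ is nonincreasing.

Fix any $s\in[0,T^*)$ and any $b^\circ\in\partial\phi(x(s))+Mx(s)$, and put $v^\circ=P(x(s)-b^\circ)-x(s)$. Apply Lemma 2.1 to the pairs $(x(s),b^\circ)$ and $(x(\tau),b(\tau))$, and average over $\tau\in(s,s+\delta)$. The contribution of $\partial\phi$ is nonnegative, as in (4). The contribution of $M$ and the right-hand side tend to 0 by continuity. Hence

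$$\tilde\gamma(s)+\limsup_{\delta\to0}\frac1{2\delta}\int_s^{s+\delta}|v-v^\circ|^2\le g(x(s),b^\circ).\tag{8}$$

Call $t$ regular if $x$ is differentiable at $t$, the relations defining a solution hold at $t$, and $\gamma(t)=\tilde\gamma(t)$. Almost every $t$ is regular. Take regular times $\tau_k\downarrow s$ such that $b(\tau_k)$ converges weakly, and choose its limit as $b^\circ$. This limit belongs to $\partial\phi(x(s))+Mx(s)$, and lower semicontinuity gives $g(x(s),b^\circ)\le\tilde\gamma(s)$.

By (8), this $b^\circ$ is a minimizer, the minimum is $\tilde\gamma(s)$, and $v^\circ$ is the right derivative of $x$ at $s$. To finish, set $\xi(s)=b^\circ-Mx(s)$ at the times $s$ which are not regular. $\square$

We now define the Lyapunov functions. Fix

$$z\in\operatorname{dom}\partial\psi,\qquad\zeta\in\partial\psi(z),\qquad\xi^*\in\partial\phi(z),\qquad z^*=\xi^*+Mz,\tag{9}$$

and set

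$$W(t)=\gamma(t)+\psi(z)+\tfrac12|x(t)-z|^2-\langle z^*,x(t)-z\rangle .$$

Choose $\rho,L>0$ such that $\partial\phi$ and $M$ are bounded by $L$ on the closed ball with center $z$ and radius $\rho$.

**Corollary 2.1.** Assume $(\mathscr H)$, and let $x$ be a solution satisfying the conclusions of Theorem 2.1. Then

$$t\mapsto W(t)+\int_0^t\big[\langle b-z^*,x-z\rangle+\langle n+z^*,y-z\rangle\big]\quad\text{is nonincreasing},\tag{10}$$

and at every time

$$W\ge\tfrac12|y-z|^2+\langle\xi-\xi^*,x-z\rangle+\langle a-Mz,x-z\rangle,\tag{11}$$

$$\sqrt{2W(t)}\le\sqrt{2W(0)}+|\zeta+z^*|\,t,\tag{12}$$

$$\rho\max\{|\xi|,|a|\}\le W+L(2|x-z|+\rho).\tag{13}$$

**Proof.** Since $v=y-x=-b-n$, we have

$$\langle n,v\rangle-\langle v,x-z-z^*\rangle=\langle b-z^*,x-z\rangle+\langle n+z^*,y-z\rangle .$$

Thus (10) restates Theorem 2.1(ii). Inequality (11) is (3) with $w=z$, and its three terms are nonnegative.

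The monotonicity of $\partial\psi$ gives $\langle n+z^*,y-z\rangle\ge\langle\zeta+z^*,y-z\rangle$. By (10) and (11),

$$W(t)\le W(0)+|\zeta+z^*|\int_0^t\sqrt{2W},$$

which integrates to (12).

Finally, for a unit vector $\nu$, the monotonicity of $\partial\phi$ between $x$ and $z+\rho\nu$ gives

$$\rho\langle\xi,\nu\rangle\le\langle\xi,x-z\rangle+L(|x-z|+\rho)\le W+L(2|x-z|+\rho).$$

The same argument applies to $M$, and (13) follows. $\square$

In particular, by (2), the functions $x,y,v$ are $O(1+t)$ and $\xi,a,n$ are $O((1+t)^2)$. If $S\ne\emptyset$, we can arrange that $\zeta+z^*=0$, and all six functions are then bounded.

## 3. Global Existence Results

For nonsmooth fields we use the following condition.

$(\mathscr C)$ There are a closed subspace $V\subset H$ and a function $\theta:H\to[0,1]$ such that $R(p)=P(p)-\theta(p)P_Vp$ maps bounded sets to relatively compact sets.

**Theorem 3.1.** Assume $(\mathscr H)$, and let $\mu>0$, $x_0\in H$.

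(i) If $\phi$ is differentiable and $\nabla\phi+M$ is locally Lipschitz, there is a unique global solution, and it is of class $C^1$.

(ii) If $(\mathscr C)$ holds, there is a global solution satisfying the conclusions of Theorem 2.1. Condition $(\mathscr R)$ is not needed here.

**Remark 3.1.** Condition $(\mathscr C)$ holds with $V=\{0\}$ if $\dim H<\infty$, or if $\psi=\delta_C$ with $C$ boundedly compact.

It also holds if $\psi=\delta_C$ and $C$ is the intersection of a closed affine subspace $c+V$ with finitely many closed balls and half-spaces. To see this, take $c\perp V$. Then $C=c+C'$, where $C'$ is a finite intersection of balls and half-spaces of $V$, and $P_Cp=c+P_{C'}q$ with $q=P_Vp$. Let $F\subset V$ be the finite-dimensional span of their centers and normals.

The orthogonal reflection of $V$ in $F+\mathbb Rq$ preserves $C'$ and fixes $q$. Hence $P_{C'}q=f+\theta q$ with $f\in F$, where we take $\theta=0$ if $q\in F$. If $q'$ is the reflection of $q$ in $F$, then $P_{C'}q-P_{C'}q'=\theta(q-q')$. Since $P_{C'}$ is monotone and nonexpansive, $\theta\in[0,1]$. Thus $R$ takes its values in $c+F$ and is bounded on bounded sets.

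**Proof of Theorem 3.1.** For (i), the Cauchy–Lipschitz theorem gives a unique maximal solution. Section 2 applies with $(0,\nabla\phi+M)$ in place of $(\phi,M)$. So $\dot x$ stays bounded on bounded time intervals, and the solution is global.

For (ii), we use Yosida approximation, as in Ref. 2 and Colli–Visintin (Ref. 14). Step (b) replaces the compactness available in those papers.

(a) *Approximation.* Let $\lambda_k\downarrow0$. Let $\phi_k$ be the Moreau envelope of $\phi$ and $M_k$ the Yosida approximation of $M$, with parameter $\lambda_k$. By Ref. 11, Propositions 2.6 and 2.11, $\nabla\phi_k$ and $M_k$ are monotone and Lipschitz. At each point, they converge strongly to the least-norm elements of $\partial\phi$ and $M$, and their norms do not exceed those of the limits.

Let $x_k$ be the solution given by (i) for $(\phi_k,M_k)$, with associated functions $\xi_k,a_k,b_k,v_k,y_k,n_k$. For fixed $z$ and $\zeta$, the constants in (11)–(13) are bounded independently of $k$. All these functions are therefore uniformly bounded on each $[0,T]$.

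After extraction, $v_k\rightharpoonup v$ and $\xi_k\rightharpoonup\xi$ in $L^2(0,T;H)$ for every $T$. Put $x(t)=x_0+\int_0^tv$ and $w_k=x_k-x$. Then $w_k(t)\rightharpoonup0$ for every $t$.

(b) *Strong Convergence.* Let $p_k=x_k-b_k$. On $[0,T]$, the functions $(I-P_V)y_k=(I-P_V)R(p_k)$ take values in a fixed compact set. By (2), the same is true of $(I-P_V)x_k$. Hence $(I-P_V)w_k(t)\to0$ strongly.

Fix $t$ and write $\theta_k=\theta(p_k(t))$. By compactness, $\langle R(p_k),w_k\rangle\to0$ at time $t$. Therefore

$$\langle v_k-v,w_k\rangle=\theta_k\langle p_k,w_k\rangle-\langle x_k,w_k\rangle+o(1)=(\theta_k-1)|w_k|^2-\theta_k\langle b_k,w_k\rangle+o(1).$$

By monotonicity, $\langle b_k,w_k\rangle\ge\langle\nabla\phi_k(x)+M_kx,w_k\rangle$, and the right-hand side tends to 0. Thus $\limsup_k\langle v_k-v,w_k\rangle\le0$ a.e. These functions are uniformly bounded on $[0,T]$, so Fatou's lemma gives

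$$\limsup_k\tfrac12|w_k(t)|^2=\limsup_k\int_0^t\langle v_k-v,w_k\rangle\le0 .$$

Being equi-Lipschitz, the $x_k$ converge to $x$ uniformly on $[0,T]$.

(c) *Identification of the Limit.* A maximal monotone operator $A$ on $H$ induces a maximal monotone operator on $L^2(0,T;H)$. Moreover, if $f_k\in Au_k$, $u_k\rightharpoonup u$, $f_k\rightharpoonup f$, and $\limsup\langle f_k,u_k\rangle\le\langle f,u\rangle$, then $f\in Au$ and $\langle f_k,u_k\rangle\to\langle f,u\rangle$ (Ref. 11, Example 2.3.3 and Proposition 2.5).

We have $a_k=M(x_k-\lambda_ka_k)\to a:=Mx$ pointwise and in $L^2$. From $\xi_k\in\partial\phi(x_k-\lambda_k\xi_k)$, we get $\xi\in\partial\phi(x)$ a.e. Also,

$$\phi_k(x_k)=\phi(x_k-\lambda_k\xi_k)+\lambda_k|\xi_k|^2/2\to\phi(x)\quad\text{pointwise},$$

so (1) yields $\int_0^T\langle\xi_k,v_k\rangle\to\int_0^T\langle\xi,v\rangle$.

Put $y=x+v$ and $n=-\xi-a-v$. Then $y_k\rightharpoonup y$ and $n_k\rightharpoonup n$ in $L^2$, and

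$$\int_0^T\big[\langle n_k,y_k\rangle+|v_k|^2\big]=\int_0^T\big[\langle n_k,x_k\rangle-\langle\xi_k+a_k,v_k\rangle\big]\to\int_0^T\big[\langle n,y\rangle+|v|^2\big].$$

By weak lower semicontinuity of the norm, $\limsup\int_0^T\langle n_k,y_k\rangle\le\int_0^T\langle n,y\rangle$. Hence $n\in\partial\psi(y)$ a.e., and $x$ is a global solution. We also get $\int_0^T|v_k|^2\to\int_0^T|v|^2$, so $v_k\to v$ strongly in $L^2$.

(d) *Dissipation.* The definition of $g$ gives

$$\gamma=\langle n,v\rangle+\tfrac12|v|^2-\psi(y),\tag{14}$$

and likewise for $\gamma_k$. We have $|\psi(y_k)-\psi(y)|\le\max\{|n_k|,|n|\}\,|y_k-y|$. It follows that $\langle n_k,v_k\rangle\to\langle n,v\rangle$ and $\gamma_k\to\gamma$ as distributions. So (7) passes to the limit, and step (d) of the proof of Theorem 2.1 concludes. $\square$

## 4. Asymptotic Behavior

**4.1. Weak Convergence.** Monotonicity alone cannot force the orbit to converge, as one sees with $\phi=\psi=0$ and $M$ the rotation of the plane by $\pi/2$. For that conclusion we use a variant of Bruck's demipositivity (Ref. 15):

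$(\mathscr P)$ If $z\in H$, $u_k\rightharpoonup u$, and $\langle Mu_k-Mz,u_k-z\rangle\to0$, then $Mu=Mz$.

This holds if $M$ is strongly monotone, or if $M$ is strictly monotone and $\dim H<\infty$. It also holds if $M$ is cocoercive on bounded sets, which means that on each bounded set

$$\langle Mu-Mu',u-u'\rangle\ge\beta|Mu-Mu'|^2\quad\text{for some }\beta>0 .$$

Indeed, $Mu_k\to Mz$ strongly in that case, and maximality gives $Mu=Mz$.

**Theorem 4.1.** Assume $(\mathscr H)$ and $(\mathscr R)$. Let $\mu>0$ and $x_0\in H$ be arbitrary, and let $x$ be any global solution of $(\mathrm{CGP})_M$.

(i) The curve $x$ is bounded if and only if $S\ne\emptyset$.

(ii) If $S\ne\emptyset$, then $\bar x(t)=t^{-1}\int_0^tx$ converges weakly to a point $x_\infty\in S$.

(iii) If $S\ne\emptyset$ and $(\mathscr P)$ holds, then $x(t)$ converges weakly to $x_\infty$.

Part (ii) is the analogue of the ergodic theorem of Baillon and Brézis (Ref. 16). To show that there is only one cluster point, we follow the argument of Ref. 2, Theorem 3.2.

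**Proof.** For any choice of data in (9), the property (10) and $W\ge0$ give

$$\langle\zeta+z^*,\bar y(t)-z\rangle\le W(0)/t,\qquad\text{where }\bar y(t)=\frac1t\int_0^ty=\bar x(t)+\frac{x(t)-x_0}t .$$

Suppose that $x$ is bounded, and let $u$ be a weak cluster point of $\bar x$ at infinity. Then $\langle w,z-u\rangle\ge0$ for every $(z,w)$ in the graph of $\partial\phi+M+\partial\psi$. By maximality, $u\in S$. The converse implication in (i) was noted after Corollary 2.1.

Assume now that $S\neq\emptyset$. Given $z_1,z_2\in S$, choose the data (9) with $\zeta_i=-z_i^*$. The corresponding functions $W_1,W_2$ are nonnegative and nonincreasing. Their difference is

$$W_1(t)-W_2(t)=\text{const}-\langle x(t),z_1-z_2+z_1^*-z_2^*\rangle,$$

so this scalar product has a limit. If $z_1,z_2$ are both weak cluster points of $\bar x$, or both of $x$, it follows that

$$|z_1-z_2|^2+\langle z_1^*-z_2^*,z_1-z_2\rangle=0 .$$

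Monotonicity gives $z_1=z_2$. This proves (ii). For (iii), it remains to show that every weak cluster point of $x$ lies in $S$.

Fix $z\in S$ and data (9) with $\zeta=-z^*$. Define the nonnegative convex functions

$$\Phi(u)=\phi(u)-\phi(z)-\langle\xi^*,u-z\rangle,\qquad\Psi(u)=\psi(u)-\psi(z)+\langle z^*,u-z\rangle .$$

We have $\Phi(x)\le\langle\xi-\xi^*,x-z\rangle$ and $\Psi(y)\le\langle n+z^*,y-z\rangle$. So (10) shows that

$$\Phi(x),\quad\Psi(y),\quad\langle Mx-Mz,x-z\rangle\quad\text{belong to }L^1(0,+\infty).\tag{15}$$

Let $x(t_k)\rightharpoonup u$ with $t_k\to+\infty$. Put $f=\Phi(x)+\langle Mx-Mz,x-z\rangle$ and $\epsilon_k=(k^{-1}+\int_{t_k}^\infty f)^{1/2}$. There is $s_k\in[t_k,t_k+\epsilon_k]$ with $f(s_k)\le\epsilon_k$. Since $v$ is bounded, $x(s_k)\rightharpoonup u$. Weak lower semicontinuity gives $\Phi(u)=0$, and $(\mathscr P)$ gives $Mu=Mz$.

Next, by (2),

$$\hat x(t):=x(t)-e^{-t}(x_0-z)=e^{-t}z+\int_0^te^{s-t}y(s)\,ds.\tag{16}$$

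Jensen's inequality and (15) yield $\Psi(\hat x(t))\le\int_0^te^{s-t}\Psi(y(s))\,ds\to0$. Since $\hat x(t_k)\rightharpoonup u$, we get $\Psi(u)=0$.

Thus $u$ minimizes $\Phi$ and $\Psi$, that is, $\xi^*\in\partial\phi(u)$ and $-z^*\in\partial\psi(u)$. As $z^*=\xi^*+Mu$, this means that $u\in S$. $\square$

**Remark 4.1.** Condition $(\mathscr R)$ entered only through Theorem 2.1. Hence, under $(\mathscr H)$ and $(\mathscr C)$ alone, each initial point is the origin of at least one solution satisfying (i)–(iii), namely the one given by Theorem 3.1(ii).

**4.2. Values and Rates of Convergence.** Recall that $\dot x(t)$ denotes the right derivative, which exists at every $t$.

**Theorem 4.2.** Let the assumptions of Theorem 4.1 hold.

(i) If $S\ne\emptyset$ and $M$ is cocoercive on bounded sets, then $|\dot x(t)|=o(t^{-1/2})$.

(ii) If $S\ne\emptyset$ and $M=0$, then

$$|\dot x(t)|=o(1/t),\qquad\big|\phi(x(t))+\psi(x(t)+\dot x(t))-\min(\phi+\psi)\big|=o(1/t).$$

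For $\psi=\delta_C$, the second estimate reads $|\phi(x(t))-\min_C\phi|=o(1/t)$.

(iii) If $M=0$ and $\psi=\delta_C$, then $\phi(x(t))\to\inf_C\phi$, even if the infimum is not attained or equals $-\infty$.

**Proof.** For (i) and (ii), keep the notation of (15). The functions $x,y,n$ are bounded. So is $\psi(y)$, because

$$-\langle z^*,y-z\rangle\le\psi(y)-\psi(z)\le\langle n,y-z\rangle .$$

Let $\ell$ be the bounded function defined by

$$\dot\ell+\ell=\psi(y),\qquad\ell(0)=\psi(z)+|x_0-z|\sup_t|n(t)| .$$

For fixed $t$, the affine function $\alpha_t(u)=\psi(y(t))+\langle n(t),u-y(t)\rangle$ lies below $\psi$. In particular, $\alpha_t(x_0)=\alpha_t(z)+\langle n(t),x_0-z\rangle\le\ell(0)$. Applying $\alpha_t$ to (2) gives $\alpha_t(x(t))\le\ell(t)$, that is,

$$r:=\ell-\psi(y)+\langle n,v\rangle\ge0 .$$

By (14), $G:=\gamma+\ell=r+\frac12|v|^2$. Since $\dot\ell=\langle n,v\rangle-r$, Theorem 2.1(ii) says that $G(t)+\int_0^tr$ is nonincreasing. Hence $G$ is nonincreasing and $r\in L^1(0,+\infty)$.

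The function $E=\phi(x)+\ell-\phi(z)-\psi(z)$ is bounded below, and (1) gives

$$\dot E=-|v|^2-r-\langle Mx,v\rangle\qquad\text{a.e.}\tag{17}$$

We shall use twice the fact that a nonnegative, nonincreasing, integrable function is $o(1/t)$.

In case (i), we have $Mx-Mz\in L^2(0,+\infty;H)$ by (15). By (17),

$$(d/dt)\big[E+\langle Mz,x\rangle\big]\le-\tfrac12|v|^2+\tfrac12|Mx-Mz|^2 .$$

So $v\in L^2$ and $G\in L^1$. Therefore $\frac12|v(t)|^2\le G(t)=o(1/t)$.

In case (ii), $z$ minimizes $\phi+\psi$, and (17) gives $\dot E\le-G\le0$. Moreover,

$$E=\Phi(x)+\Psi(y)-(d/dt)\big[\langle z^*,x\rangle+\ell\big]\qquad\text{a.e.},$$

so $\int_0^tE$ is bounded, by (15). A nonincreasing function with a bounded primitive is nonnegative and integrable. Thus $E(t)=o(1/t)$, and

$$(t/2)\,G(t)\le\int_{t/2}^tG\le E(t/2)=o(1/t).$$

Hence $|v|=o(1/t)$ and $r=o(1/t^2)$. Finally,

$$\phi(x)+\psi(y)-\min(\phi+\psi)=E+\langle n,v\rangle-r=o(1/t).$$

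For (iii), fix any $z\in C$. The point $\hat x(t)$ defined by (16) belongs to $C$. Since $n\in N_C(y)$ and $n=O((1+t)^2)$,

$$(d/dt)\phi(x)=-|v|^2-\langle n,y-\hat x\rangle+e^{-t}\langle n,x_0-z\rangle\le K(1+t)^2e^{-t}.$$

So $\phi(x(t))$ has a limit $l\in[-\infty,+\infty)$. As in Ref. 2, the inequality $\langle n,y-z\rangle\ge0$ gives

$$(d/dt)\big[\tfrac12|x-z|^2+\phi(x)\big]+\phi(x)-\phi(z)\le0 .$$

If $l>\phi(z)$, the bracket would be bounded below and yet tend to $-\infty$. Hence $l\le\inf_C\phi$.

Conversely, the point

$$\frac{x(t)+e^{-t}(2z-x_0)}{1+e^{-t}}=\frac{\hat x(t)+e^{-t}z}{1+e^{-t}}$$

lies in $C$. By convexity, $\inf_C\phi\le[\phi(x(t))+e^{-t}\phi(2z-x_0)]/(1+e^{-t})$, and the right-hand side tends to $l$. $\square$

**Remark 4.2.** It matters that $P$ is a proximal map. In $H=\mathbb C$, take $\phi=0$, $\mu=1$, and the cocoercive operator $Mu=(1+3i)u$. If $\partial\psi$ is replaced by the maximal monotone operator $u\mapsto-iu$, the system becomes $\dot x=(1-3i)x/2$. Its nonzero solutions are unbounded.

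## 5. Periodic Orbit at the Critical Exponent

A dissipation law that holds only above a Hölder threshold is reminiscent of Onsager's problem for the Euler equations; see Ref. 17. In our setting, a lacunary Fourier series shows that the threshold in $(\mathscr R)$ is exact.

**Theorem 5.1.** Let $H$ be separable and infinite dimensional, and let $\mu>0$. There are a closed convex cone $C$, a strongly monotone operator $M:H\to H$, and a constant $K$ with the following properties.

(i) $|Mu-Mu'|\le K|u-u'|^{1/3}$ whenever $|u-u'|\le1$.

(ii) For $\phi=0$ and $\psi=\delta_C$, we have $S=\{0\}$.

(iii) The corresponding system has a nonconstant periodic $C^1$ solution, which lies in $C$ and in a closed hyperplane not containing 0.

In particular, conclusions (ii) and (iii) of Theorem 4.1 both fail, although $(\mathscr H)$ and $(\mathscr P)$ hold.

**Proof.** We may take $\mu=1$ and $H=\mathbb R\times\ell^2(\mathbb N;\mathbb C)$, regarded as a real Hilbert space.

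(a) *Orbit and Cone.* For $j\ge0$, set $\omega_j=16\cdot2^j$ and

$$y_j(t)=2^{-j/2}e^{i\omega_jt},\qquad x_j=\frac{y_j}{1+i\omega_j},\qquad n_j=\Big(1+\frac{2i}{\omega_j}\Big)y_j .$$

Define

$$y=(\sqrt2,(y_j)),\qquad x=(\sqrt2,(x_j)),\qquad n=(-\sqrt2,(n_j)).$$

These curves are continuous and $\pi/8$-periodic, and $x(t)=\int_0^\infty e^{-s}y(t-s)\,ds$. So $x$ is of class $C^1$ and $\dot x+x=y$. Let $C$ be the closed convex cone generated by the points $y(t)$. It contains every $x(t)$.

For all $s,t$,

$$\langle n(s),y(s+t)\rangle=-\sum_j2^{-j}(1-\cos\omega_jt)+\sum_j2^{1-j}\frac{\sin\omega_jt}{\omega_j}.$$

This vanishes at $t=0$. If $0<|t|\le\pi/16$, choose $j$ with $\pi/2<\omega_j|t|\le\pi$. The first sum is then at least $2^{-j}=16/\omega_j\ge16|t|/\pi$, whereas the second is at most $4|t|$. By periodicity, the scalar product is nonpositive for every $t$. Hence $n(s)\in N_C(y(s))$.

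(b) *Operator.* For $r\ge0$, put

$$\chi(r)=\min\{1,(3-r)_+\},\qquad f(r)=\min\{2,(r-1)_+\}.$$

Define $J:\mathbb C\to\mathbb C$ by $J(0)=0$ and

$$J(u)=-i\chi(|u|)u+8f(|u|)\,u/|u| .$$

This map is bounded and Lipschitz, and $J(u)=-iu$ for $|u|\le1$.

The derivative of the first term is skew-symmetric outside the annulus $2\le|u|\le3$, and has norm at most 4 inside it. The second term is the gradient of a convex function. Inside the annulus, its derivative has eigenvalues $8$ and $8(1-1/|u|)\ge4$. So the symmetric part of the derivative of $J$ is positive semidefinite a.e., and $J$ is monotone.

Let $c_j=2\omega_j+2/\omega_j$ and $\rho_j=|x_j|=2^{-j/2}(1+\omega_j^2)^{-1/2}$. Then $c_j=O(2^j)$ and $c_j\rho_j=O(2^{-j/2})$. Define

$$Mu=u+\big(0,\ (c_j\rho_jJ(u_j/\rho_j))_j\big).$$

This operator maps $H$ into $H$, is strongly monotone, and vanishes at 0. Thus $S=\{0\}$.

If $0<\epsilon=|u-u'|\le1$, then

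$$|Mu-Mu'|^2\le2\epsilon^2+K\sum_j\min\{4^j\epsilon^2,2^{-j}\}\le K'\epsilon^{2/3},$$

as one sees by splitting the sum where $2^j$ passes $\epsilon^{-2/3}$. This proves (i).

(c) *Equation.* Since $|x_j|=\rho_j$, we have $(Mx)_j=(1-ic_j)x_j$. On the other hand,

$$-\dot x_j-n_j=\big[-i\omega_j-(1+2i/\omega_j)(1+i\omega_j)\big]x_j=(1-ic_j)x_j .$$

The first coordinates of $Mx$ and of $-\dot x-n$ both equal $\sqrt2$. Hence $x-Mx=y+n$, and (a) gives

$$P_C(x-Mx)=y=\dot x+x .$$

So $x$ is a nonconstant periodic solution, and its first coordinate is always $\sqrt2$. $\square$

**Remark 5.1.** The example uses infinitely many frequencies. We make no claim that the exponent $1/3$ is optimal in a fixed finite dimension.
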